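# Local online estimation for generalized Gaussian and Student mixtures: dimension-free rates and the Cramér–Rao constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Said and Berthoumieu gave a geometric rate for their component-wise information gradient (CIG) method, for mixtures of elliptically-contoured distributions. It holds down to an error floor, assuming that the iterates stay in an unspecified neighborhood. We prove a stronger result for a modified CIG recursion. It covers generalized Gaussian and Student mixtures in any dimension $p\ge2$, with a fixed number of components and all $d$ parameters unknown. We assume weights bounded below, shapes in a compact interval, and any fixed $L^1$ separation. Student mixtures must avoid one explicit degeneracy, and generalized Gaussian shapes at most $1/2$ require a bound on determinant ratios. The initialization need only lie within a constant $L^1$ distance of the true density. This distance and the geometric rate are independent of the dimension and of the conditioning of the scatter matrices. With decreasing steps and averaging, one pass over $N\ge C_\varepsilon d$ samples gives expected excess cross-entropy at most $(1+\varepsilon)d/(2N)$. The constant $1/2$ is optimal.**

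***Index Terms*— elliptically-contoured distribution, mixture, information metric, online estimation, high dimension**

## I. Introduction

Among elliptically-contoured distributions (ECD), the multivariate generalized Gaussian (MGGD) and Student (MSTD) families are standard models for non-Gaussian data [2], [3]. Each has a shape parameter which governs its tails. A mixture of $K$ such laws on $\mathbb R^p$ has about $Kp^2/2$ parameters, so the dependence of an estimation guarantee on $p$ matters.

Recursive estimation of mixtures goes back to Titterington [4]. Online EM [5], averaged Riemannian gradient methods [6], and inversion-free natural gradient methods [7] have asymptotic guarantees in a fixed dimension. Finite-sample efficiency in one pass is known for strongly convex risks [8]. Dimension-explicit analyses of EM treat well-separated Gaussian components with known or common covariance [9], [10]. For ECD mixtures with unknown shapes, Zhou, Said and Berthoumieu introduced the component-wise information gradient (CIG) method [1]. Their Proposition 1 gives geometric convergence to a floor proportional to the inverse mini-batch size.

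That proposition has three limitations. First, it assumes that the iterates never leave a neighborhood of unknown size. Second, its rate deteriorates with the conditioning of the scatter matrices, its dependence on $p$ is not controlled, and its error bound does not tend to zero. Third, it asserts local strong convexity without proof, and this can fail for Student mixtures with distinct components.

This paper treats these points for a modified CIG recursion, under the assumptions of Section II.

- The basin of attraction and the geometric rate are independent of the dimension and of conditioning, at any fixed separation.
- Confinement of the iterates is no longer assumed. A projection enforces it, and for suitable step-sizes this projection is, with high probability, never used.
- The averaged estimate comes within a factor $1+\varepsilon$ of the Cramér–Rao value once the sample size is a constant multiple of the number of parameters.

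The main ingredient is a lower bound on the Fisher information which is uniform in the dimension. Identifiability of these mixtures is due to [11]. Ho and Nguyen [12] proved first-order identifiability in a fixed dimension, for generalized Gaussian kernels and for Student kernels with fixed degrees of freedom. For Gaussian mixtures, dimension-free identifiability bounds appear in robust learning [13], [14]. We know of no earlier dimension-free information bound for MGGD or MSTD mixtures with unknown shapes.

Section II states the assumptions. Section III defines the metric and compares it with the Fisher information. Section IV gives the recursion and the main result, and Section V discusses sharpness. The proofs are in the supplementary material.

## II. Formulation of the Problem

Let $p\ge2$ and $\delta=(x-\mu)^\dagger\Sigma^{-1}(x-\mu)$. A component density $h_\theta$ is proportional to $\exp(-\delta^\beta/2)$ for MGGD, and to $(1+\delta/\beta)^{-(p+\beta)/2}$ for MSTD. We rescale the scatter matrix and introduce a constant $\kappa$:

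$$
\begin{aligned}
S&=p^{-1}(p/\beta)^{1/\beta}\,\Sigma, &\kappa&=p^{-1/2} &&\text{for MGGD},\\
S&=\beta\,\Sigma, &\kappa&=1 &&\text{for MSTD}.
\end{aligned}\tag{1}
$$

From now on $\theta=(\mu,S,\beta)$. For MSTD, put $\theta^+=(\mu,S,\beta+2)$.

A mixture $f_{\boldsymbol\theta}=\sum_{k=1}^K w_kh_{\theta_k}$, with all components from one family, has $d=K(p+p(p+1)/2+2)-1$ parameters. The data are independent samples from $f_{\boldsymbol\theta^*}$. As in [1], the loss is the excess cross-entropy

$$
\mathcal D(\boldsymbol\theta)=\mathbb E_{\boldsymbol\theta^*}\big[\ln f_{\boldsymbol\theta^*}-\ln f_{\boldsymbol\theta}\big].\tag{2}
$$

Fix the family, the integer $K$, and positive numbers $w_0,\beta_-,\beta_+,\Delta,L$. Let $\mathcal C$ be the class of mixtures, in all dimensions $p\ge2$, which satisfy the following for all $k$ and all $j\ne k$.

**(A1)** $w_k\ge w_0$ and $\beta_-\le\beta_k\le\beta_+$.

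**(A2)** $\|h_{\theta_j}-h_{\theta_k}\|_1\ge\Delta$.

**(A3)** For MSTD only, $\|h_{\theta_j}-h_{\theta_k^+}\|_1\ge\Delta$.

**(A4)** For MGGD with $\beta_-\le1/2$ only, $|\ln\det S_j-\ln\det S_k|\le Lp$.

The separation $\Delta$ may be arbitrarily small. Locations and condition numbers are unrestricted. Every mixture with distinct components and positive weights belongs to such a class, except a Student mixture with $\theta_j=\theta_k^+$ for some pair.

**Constants depend only on the family and on $K,w_0,\beta_\pm,\Delta,L$, unless otherwise indicated.** The constants $c,C>0$ may change from line to line.

## III. The component-wise information metric

Given a component $\theta^\circ$, standardize $x$ so that $\mu^\circ=0$ and $S^\circ=I$. The *chart centered at $\theta^\circ$* assigns to any component the coordinates $v=(m,A,s,\nu)$ defined by

$$
\mu=m,\qquad S^{-1}=e^{-\kappa s}(I+A),\quad \operatorname{tr}A=0,\qquad \beta=\beta^\circ+\nu.\tag{3}
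$$

Put $|v|^2=|m|^2+|A|_F^2+s^2+\nu^2$. This norm does not depend on the choice of standardization. The chart centered at a mixture $\boldsymbol\theta^\circ$ has coordinates $\mathbf v=(w-w^\circ,v_1,\dots,v_K)$, which range in a Euclidean space of dimension $d$.

Let $F(\mathbf v)$ be the Fisher information matrix of the mixture. For a direction $U=(\dot w,U_1,\dots,U_K)$, define the component-wise metric by

$$
U^\dagger G(\mathbf v)U=\sum_k\frac{\dot w_k^2}{w_k}+\sum_kw_k\,\mathbb E_{\theta_k}\big[(\partial_{U_k}\ln h_{\theta_k})^2\big].\tag{4}
$$

This is the information of the labeled data, as used in [4]. Unlike the metric of [1], it retains the factors $w_k$ and the coupling between scale and shape.

The metric is easy to invert. Put

$$
y=(x-\mu)^\dagger S^{-1}(x-\mu)/p,\qquad \rho=\kappa^{-1}\ln y.
$$

Write $e^{-\Phi_\beta(\rho)}$ for the density of $\rho$, and set $\omega=1+2\Phi_\beta'/(p\kappa)$. In a component's own chart, the direction $(\dot m,\dot A,\dot s,\dot\nu)$ has information

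$$
\mathbb E[\omega^2/y]\,|\dot m|^2+\frac{p\,\mathbb E[\omega^2]}{2(p+2)}\,|\dot A|_F^2+\mathbb E\big[(\dot s\,\Phi_\beta'-\dot\nu\,\partial_\beta\Phi_\beta)^2\big].\tag{5}
$$

Only two scalars and a $2\times2$ matrix are involved. The next proposition shows that $G$ is equivalent to $F$, uniformly in the dimension.

**Proposition 1 (dimension-free information bound):**

(i) There is a constant $\lambda>0$ such that, in the chart centered at any member of $\mathcal C$,

$$
cI\preceq G(0)\preceq CI,\qquad \lambda\,G(0)\preceq F(0)\preceq G(0).\tag{6}
$$

(ii) For each $\delta>0$ there is $\epsilon>0$, independent of $p$, with the following property. Let $\boldsymbol\theta^*$ satisfy (A1) and (A2). Let $\boldsymbol\theta$ have $K$ components with shapes in $[\beta_-,\beta_+]$, and suppose $\|f_{\boldsymbol\theta}-f_{\boldsymbol\theta^*}\|_1\le\epsilon$. Then, after relabeling, each mixture has coordinates of norm at most $\delta$ in the chart centered at the other.

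## IV. The Modified CIG Method

Work in the chart centered at the initialization $\boldsymbol\theta^{(0)}$, so that $\mathbf v^{(0)}=0$. Let $\Pi$ be the radial projection onto the ball $\{\mathbf v^\dagger G(0)\mathbf v\le r^2\}$. Given a fresh mini-batch $B^{(t+1)}$ of fixed size $b$, set

$$
\mathbf v^{(t+1)}=\Pi\Big[\mathbf v^{(t)}+\frac{\eta_t}{b}\sum_{x\in B^{(t+1)}}G(\mathbf v^{(t)})^{-1}\nabla\ln f_{\mathbf v^{(t)}}(x)\Big].\tag{7}
$$

Write $\boldsymbol\theta^{(t)}$ for the corresponding mixture. Apart from evaluating the scalar coefficients in (5), an update takes $O(K(p^3+bp^2))$ operations and $O(d)$ memory.

**Proposition 2 (dimension-free convergence and efficiency):** There are positive constants $r,\epsilon_0,a_0,c,C$ with the following property. Let $\boldsymbol\theta^*\in\mathcal C$. Let $\boldsymbol\theta^{(0)}$ be any $K$-component mixture of the same family, with shapes in $[\beta_-,\beta_+]$ and

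$$
\|f_{\boldsymbol\theta^{(0)}}-f_{\boldsymbol\theta^*}\|_1\le\epsilon_0 .
$$

(i) For every $b\ge1$, every constant step-size $\eta\in(0,1]$, and every $T$,

$$
\mathbb E\,\mathcal D(\boldsymbol\theta^{(T)})\le C(1-c\eta)^T\,\mathcal D(\boldsymbol\theta^{(0)})+C\,\frac{\eta d}{b}.\tag{8}
$$

(ii) For deterministic step-sizes in $(0,1]$, the probability that $\Pi$ acts during the first $T$ updates is at most $C(d/b)\sum_{t<T}\eta_t^2$.

(iii) Let $a\ge a_0$, $1\le b\le d$, and

$$
\eta_t=\frac{ab}{bt+a^3d}.\tag{9}
$$

With probability at least $1-C/a$, the projection never acts. Let $\bar{\boldsymbol\theta}$ have as coordinates the average of $\mathbf v^{(t)}$ over $\lfloor T/a\rfloor\le t<T$. There is a constant $C_a$, depending also on $a$, such that whenever $N=bT\ge C_ad$,

$$
\mathbb E\,\mathcal D(\bar{\boldsymbol\theta})\le\Big(1+\frac{C}{\sqrt a}\Big)\frac{d}{2N}.\tag{10}
$$

The expectations in (8) and (10) are unconditional, and $b=1$ is allowed.

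For comparison, the contraction factor in [1, (21)] is $1-(\alpha/L')\tau_{min}^2/\tau_{max}$, where $\alpha\le L'$ are the convexity and smoothness constants. By [1, (19)], this factor is at least $1-\operatorname{cond}(\Sigma_k)^{-2}$ for every $k$. In (8), the step-size $\eta=1$ gives a fixed factor $1-c$ on the whole class $\mathcal C$. The bound (10) removes the floor, and its sample threshold contains no logarithm.

## V. Sharpness

The constant in (10) is optimal, and the degeneracy excluded by (A3) does occur.

**Proposition 3:**

(i) Let $\varepsilon>0$, and let $\delta>0$ be sufficiently small. There is a constant $C_{\varepsilon,\delta}$ such that, in the chart centered at any member of $\mathcal C$, and for $N\ge C_{\varepsilon,\delta}\,d$,

$$
\inf_{\hat{\boldsymbol\theta}}\ \sup_{|\mathbf v|\le\delta}\ \mathbb E_{\mathbf v}\,\mathrm{KL}(f_{\mathbf v}\,\|\,f_{\hat{\boldsymbol\theta}})\ge(1-\varepsilon)\frac d{2N}.
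$$

The infimum is over all estimators based on $N$ samples, online or not, whose values are $K$-component mixtures of the family with shapes in $[\beta_-/2,2\beta_+]$.

(ii) If a Student mixture $\boldsymbol\theta^*$ has $\theta_j=\theta_k^+$ for some pair, its Fisher information is singular. Moreover, $\mathcal D$ is not geodesically strongly convex on any neighborhood of $\boldsymbol\theta^*$.

Thus, for $p\ge2$, distinct components and positive weights, the Fisher information of an MGGD mixture is always nonsingular. That of an MSTD mixture is singular exactly when some pair satisfies

$$
\mu_j=\mu_k,\qquad \beta_j\Sigma_j=\beta_k\Sigma_k,\qquad \beta_j=\beta_k+2.
$$

Proposition 1 of [1] must exclude this case. It is the Student counterpart of the degeneracy of Gamma mixtures found in [15].

## VI. Conclusion

Under (A1)–(A4), a CIG recursion has a basin of attraction and a geometric rate which do not depend on the dimension. Its average is nearly efficient after $O(d)$ samples. The result is local, and does not provide an initialization. Its constants come from compactness arguments, so their dependence on $K$ and $\Delta$ is not explicit. Quantifying this dependence remains open.

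## SUPPLEMENTARY MATERIAL

Fix a compact interval $J\subset(0,\infty)$ containing $[\beta_-,\beta_++2]$ in its interior, with $\min J>1/2$ if $\beta_->1/2$. All shapes below lie in $J$. Lemmas 1 and 2 hold for any compact $J\subset(0,\infty)$. Put $\gamma=0$ for MSTD and $\gamma=\max(0,\frac12-\min J)$ for MGGD. Fix $q>2$ with $q\gamma<1$.

We prove uniform statements along arbitrary sequences of models, suppressing the index. After passing to a subsequence, $p$ is constant or tends to infinity, and the bounded scalars under consideration converge. The symbols $O_P$ and $o_P$ refer to such sequences.

### Radial functions and scores

The table gives $\Phi_\beta$ and its limit as $p\to\infty$, up to additive normalizing constants.

| | MGGD | MSTD |
|---|---|---|
| $\Phi_\beta(\rho)$ | $\frac p{2\beta}(e^{\beta\kappa\rho}-1-\beta\kappa\rho)$ | $\frac{p+\beta}2\ln(1+e^{-\rho}/p)+\frac{\beta\rho}2$ |
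| $\Phi^\infty_\beta(\rho)$ | $\beta\rho^2/4$ | $(e^{-\rho}+\beta\rho)/2$ |
| $\omega$ | $y^\beta$ | $(p+\beta)y/(1+py)$ |

In the chart (3), put $z=x-m$ and $Y=z^\dagger(I+A)z/p$. Up to a constant independent of $v$ and $x$,

$$
\ln h_v=\tfrac12\ln\det(I+A)-\tfrac p2\ln Y-\Phi_{\beta^\circ+\nu}(\kappa^{-1}\ln Y-s).\tag{11}
$$

Hence the score $\sigma_{v,U}=\partial_U\ln h_v$ is

$$
\sigma_{v,U}=\tfrac12\operatorname{tr}\big((I+A)^{-1}\dot A\big)-\frac{\omega}{2Y}\big(z^\dagger\dot Az-2\langle(I+A)\dot m,z\rangle\big)+\dot s\,\Phi'-\dot\nu\,\partial_\beta\Phi,\tag{12}
$$

with the radial functions evaluated as in (11). At the center, $x=\sqrt{py}\,u$, where $u$ is uniform on the unit sphere and independent of $y$. There the score is

$$
\sigma_U=-\tfrac\omega2\,p\,u^\dagger\dot Au+\omega y^{-1/2}\sqrt p\,\langle\dot m,u\rangle+\dot s\,\Phi'-\dot\nu\,\partial_\beta\Phi.\tag{13}
$$

For symmetric $M$, the variable $p\,u^\dagger Mu$ has mean $\operatorname{tr}M$ and variance $\frac{2p}{p+2}|M^\circ|_F^2$, where $M^\circ$ is the traceless part of $M$. The quadratic, linear and radial parts of (13) are centered and orthogonal, which gives (5).

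We use the following *truncation principle*. Suppose that $X-X'\to0$ in $P$-probability and $\|P-P'\|_1\to0$. Suppose also that $X$ and $X'$ are bounded in $L^a(P)$ and $L^a(P')$ respectively, for some $a>1$. Then $\|X\,dP-X'\,dP'\|_1\to0$. To see this, truncate both variables at a fixed level, pass to the limit, and then let the level grow.

### A. One component

**Lemma 1:** Let $|v|,|v'|\le1/2$ and $|U|\le1$.

(a) In the chart centered at $\theta_v$, the coordinates of $\theta_{v'}$ have norm at most $C|v-v'|$. In particular, $U$ becomes a direction of norm at most $C$ in that chart.

(b) One has $|\sigma_U|\le(1+y^{-\gamma})H$, where $\|H\|_{L^j(h_0)}\le Cj^3$ for all $j\ge1$. Moreover,

$$
\mathbb E_0|\sigma_U|^q\le C,\qquad \mathbb E_0\sigma_U^2\ge c|U|^2,\qquad \|h_v-h_{v'}\|_1\le C|v-v'|.
$$

(c) For each $j$, $\mathbb E_0[(\ln_+(h_0/h_v))^j]\le C_j$.

(d) As $|v-v'|\to0$, both $\|\partial_Uh_v-\partial_Uh_{v'}\|_1$ and $\mathbb E_v\sigma_{v,U}^2-\mathbb E_{v'}\sigma_{v',U}^2$ tend to zero uniformly.

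*Proof of (a).* After restandardization, the location of $\theta_{v'}$ has norm at most $C|m'-m|$. Its inverse scatter is $e^{-\kappa(s'-s)}(I+E)$, where

$$
E=(I+A)^{-1/2}(A'-A)(I+A)^{-1/2}.
$$

The spectrum of $I+E$ lies in $[1/3,3]$, and $|\operatorname{tr}E|/p\le|E|_F/\sqrt p\le\kappa|E|_F$. Factoring out $1+\operatorname{tr}E/p$ proves (a).

*Proof of (b).* The variables $p\,u^\dagger\dot Au$ and $\sqrt p\langle\dot m,u\rangle$ have $L^j$ norms at most $Cj$. This follows from the corresponding Gaussian bounds, on writing a standard Gaussian vector as $|Z|u$.

For MSTD, put $V=p/(1+py)$, so that $V/p$ has law $\mathrm{Beta}(\beta/2,p/2)$. The Beta moments give $\|V\|_j\le Cj$ and $\mathbb EV^{-(\min J)/4}\le C$. Thus $\|\ln V\|_j\le Cj$. The bound on $\sigma_U$ follows from

$$
\omega\le C,\quad \omega y^{-1/2}\le C\sqrt V,\quad \Phi'=\tfrac\beta2-\tfrac12(1+\tfrac\beta p)V,\quad \partial_\beta\Phi=-\tfrac12(\ln V-\mathbb E\ln V).
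$$

Also $\rho$ is tight, since $y$ has the law of $(\chi_p^2/p)/\chi^2_\beta$.

For MGGD, the unnormalized $\Phi$ is at least $c\min(\rho^2,\sqrt p|\rho|)$, and is bounded on $[-1,1]$. Therefore

$$
\|\rho\|_j\le Cj,\qquad P(y<1/2)\le Ce^{-cp}.\tag{14}
$$

With $n=p/(2\beta)$, the variable $n\omega$ has law $\mathrm{Gamma}(n)$, so $\|\omega\|_j\le Cj$. We have $|\Phi'|\le C|\rho|(1+\omega)$ and $\omega y^{-1/2}\le\omega+y^{-\gamma}$. Finally, $\partial_\beta\Phi$ is the centered version of

$$
\tfrac p2\int_0^{\kappa\rho}te^{\beta t}dt\ \in\ [0,\rho^2(1+\omega)/4].
$$

This proves the bound on $\sigma_U$.

To control $y^{-\gamma}$, take two MGGD components with $\det S_k\le e^{Cp}\det S_j$. Since $\sup h_j\le e^{n_j}/\operatorname{vol}\{y_j\le1\}$, comparing volumes gives $P_j(y_k\le\tau)\le(C\tau)^{p/2}$. As $p\ge2$,

$$
\mathbb E_j\,y_k^{-a}\le C_a\qquad(0\le a<1).\tag{15}
$$

Taking $j=k$ and using Hölder's inequality bounds $\mathbb E_0|\sigma_U|^q$. Integrating the score along a segment, and using (a), gives the $L^1$ bound.

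As $p\to\infty$, the functions $\Phi,\Phi',\partial_\beta\Phi$ converge locally uniformly in $(\rho,\beta)$ to those of $\Phi^\infty$, and $\omega\to1$. The normalizing constants converge by tightness, and their $\beta$-derivatives converge by the moment bounds above. For each $p$, including $p=\infty$, the explicit formulas show that $\omega>0$ and that $\Phi'$ and $\partial_\beta\Phi$ are linearly independent. The lower bound now follows from (5), by Fatou's lemma along subsequences.

*Proof of (c).* Put $\beta'=\beta^\circ+\nu$, $\tilde m=(I+A)m$, and

$$
\xi=p(Y-y)=x^\dagger Ax-2\langle\tilde m,x\rangle+\langle m,\tilde m\rangle.\tag{16}
$$

Regard $\omega$ as a function of $y$. By (11),

$$
\ln\frac{h_0}{h_v}=-\tfrac12\ln\det(I+A)+\big[\Phi_{\beta'}(\rho-s)-\Phi_{\beta^\circ}(\rho)\big]+\frac p2\int_y^Y\omega_{\beta'}(e^{-\kappa s}\tau)\frac{d\tau}\tau .
$$

The first term is bounded, because $\operatorname{tr}A=0$. By the derivative bounds above, the bracket is at most $C(1+V+|\ln V|)$ for MSTD, and at most $C(1+\rho^2)(1+y^{\max J})$ for MGGD. The last term is positive only if $\xi>0$.

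For MSTD, $\omega(\tau)/\tau$ decreases, so the last term is at most $CV|\xi|$. This has bounded moments, since $Vy\le1$ and $V\sqrt y\le\sqrt V$.

For MGGD, $y$ and $\xi$ have bounded moments of each positive order. The last term is at most $C|\xi|(1+y+|\xi|)^{\max J}$ when $y\ge1/2$, and at most $Cp(1+|\xi|)^{\max J}$ otherwise. By (14) and the Cauchy–Schwarz inequality, both contributions have bounded moments.

*Proof of (d).* Work under $h_v$, where $\kappa^{-1}\ln Y-s$ is tight. For a vector $e$ and a traceless symmetric $E$,

$$
\langle e,z\rangle=O_P(|e|),\qquad z^\dagger Ez=O_P(|E|_F).
$$

The second estimate uses $\operatorname{tr}((I+A)^{-1}E)=-\operatorname{tr}((I+A)^{-1}AE)$. Thus replacing $v$ by $v'$ changes $pY$, the trace term, and the two tight forms in (12) by $o_P(1)$. Since $p\kappa\ge1$, the argument of $\Phi$ also changes by $o_P(1)$. The radial functions are equicontinuous on compact sets, uniformly in $p$. Hence $\sigma_{v',U}-\sigma_{v,U}\to0$ in probability. Apply the truncation principle to the scores and to their squares. ∎

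### B. Isolating one component

We use a classical elimination argument. Isolating a mixture component by differential operators is also the idea behind [13].

**Elimination.** Let $\mathcal R$ be a ring of analytic functions on an interval, closed under differentiation. Suppose that $\sum_kP_ke^{g_k}=0$, with $P_k,g_k\in\mathcal R$ and $P_1\ne0$. Then, for some $k\ne1$ and some nonzero $P,\tilde P\in\mathcal R$,

$$
(g_1-g_k)'=P'/P-\tilde P'/\tilde P.\tag{17}
$$

Indeed, choose such a relation with $P_1\ne0$ and the fewest nonzero terms. Some other $P_k$ is nonzero. Apply the operator $P_k\frac d{dt}-(P_k'+g_k'P_k)$, which removes term $k$. By minimality, the new coefficient of $e^{g_1}$ vanishes, and this is (17).

**Lemma 2:** Consider a sequence of dimensions and of components $\theta_1,\dots,\theta_M$, with $M$ fixed. Let $\sigma_k=\alpha_k+\sigma_{U_k}$, where $\sigma_{U_k}$ is a score of $\theta_k$ in its own chart and $(\alpha_k,U_k)$ is bounded. Let $v_k$ be the coordinates of $\theta_k$ in the chart centered at $\theta_1$.

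Assume that $v_k$ stays away from $0$ for $k\ge2$. For MSTD, assume also that either all $U_k$ vanish, or the $v_k$ stay away from $(0,0,0,\pm2)$. Then

$$
\Big\|\sum_k\sigma_kh_k\Big\|_1\to0\quad\Longrightarrow\quad(\alpha_1,U_1)\to0.
$$

*Proof.* Standardize $\theta_1$. The hypothesis gives $W=\sum_k\sigma_kh_k/h_1\to0$ in $P_1$-probability. It suffices to show that every subsequence has a further subsequence along which $\sigma_1\to0$ in $P_1$-probability. Lemma 1(b) then gives $\alpha_1^2+c|U_1|^2\le\mathbb E_1\sigma_1^2\to0$.

*Step 1: remote components.* Call $k$ remote if there are events whose $P_1$-probability tends to one and whose $P_k$-probability tends to zero. Then $h_k/h_1\to0$ in $P_1$-probability, while $\sigma_k^2h_k/h_1$ is bounded in $L^1(P_1)$. The $k$-th term of $W$ therefore tends to zero in probability, and can be dropped.

We claim that, along a subsequence, every remaining $k$ has $v_k$ bounded and the spectrum of $I+A_k$ in a compact subset of $(0,\infty)$.

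For a unit vector $e$, the law of $\langle e,x\rangle$ under $P_k$ is that of $\langle e,m_k\rangle+|S_k^{1/2}e|\zeta$, where $\zeta=\sqrt{py}\,u_1$. The variable $\zeta$ is tight and its limit laws have no atoms. The same holds under $P_1$, with $m_1=0$ and $S_1=I$. Hence $k$ is remote if an eigenvalue of $S_k$ tends to $0$ or $\infty$. Once this is excluded, $k$ is remote if $|m_k|\to\infty$.

Next suppose that $|S_k^\circ|_F\to\infty$, and put $B=S_k^\circ/|S_k^\circ|_F$. The statistic $x^\dagger Bx$ is tight under $P_1$. Under $P_k$ it equals $y_k(|S_k^\circ|_F+O_P(1))+O_P(1)$, which tends to infinity, so $k$ is remote. Thus $S_k$, and hence $S_k^{-1}$, is within bounded Frobenius distance of a scalar matrix. It follows that $A_k$ is bounded, and $I+A_k$ has the stated spectrum.

Finally, $\kappa^{-1}\ln Y_k$ is tight under $P_1$ by (16), and equals $s_k+O_P(1)$ under $P_k$. So $s_k$ is bounded unless $k$ is remote. This proves the claim.

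*Step 2: constant dimension.* We may assume that all parameters converge. In the limit, $\sum_k\sigma_kh_k=0$ away from the centers, and $\theta_k\ne\theta_1$ for $k\ge2$. Suppose that $\sigma_1\not\equiv0$.

Restrict the relation to a generic line, with parameter $t$. As $p\ge2$, this line avoids the centers. On it, $\sigma_1\not\equiv0$. For the finitely many quadratics below, non-proportional pairs remain non-proportional and nonconstant differences remain nonconstant.

For MSTD, put $Q_k=1+py_k$ and $a_k=(p+\beta_k)/2$. By (12) and polynomial division,

$$
\sigma_kh_k=Q_k^{-a_k}(c_k+c_k'\ln Q_k)+Q_k^{-a_k-1}L_k,
$$

where $L_k$ is real and affine in $t$. Only $c_k$ is present if $U_k=0$.

Continue the relation analytically toward a root $t_0$ of $Q_1$, which is not real. Distinct $Q_k$ are not proportional, since each has minimum $1$ on $\mathbb R^p$. Thus the terms with $Q_k\ne Q_1$ stay bounded near $t_0$. The others sum to a finite expression

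$$
\sum_{a>0}Q_1^{-a}(M_a+c''_a\ln Q_1),
$$

with each $M_a$ real and affine. A nonzero $M_a$ cannot vanish at $t_0$. Considering the largest exponent shows that boundedness forces every $M_a$ and $c_a''$ to vanish. By hypothesis, no other component in this sum contributes to an exponent used by component 1. So $\sigma_1$ vanishes on the line, a contradiction.

For MGGD, write $h_k\propto e^{g_k}$, where $g_k=-Q_k^{\beta_k}$ and $Q_k$ is a positive multiple of $y_k$. Let $\mathcal R$ be generated over $\mathbb C$ by $t$ and all $Q_k^{-1}$, $Q_k^{\beta_k}$, $\ln Q_k$. It contains the $\sigma_k$.

For large $t$, each element of $\mathcal R$ is a finite sum of terms $t^a(\ln t)^j$, with $a$ real, times convergent series in $1/t$. A nonzero element $P$ therefore has a leading term, and $P'/P=O(1/t)$. By (17), $(g_1-g_k)'=O(1/t)$ for some $k\ge2$. This forces $\beta_k=\beta_1=\beta$, and forces $Q_k$ and $Q_1$ to have the same leading coefficient. Their difference is nonconstant, since $\theta_k\ne\theta_1$ and both have minimum $0$ on $\mathbb R^p$.

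If $\beta$ is an integer, $g_1-g_k$ is then a nonconstant polynomial, a contradiction. Otherwise, note that $Q_1$ and $Q_k$ have no common root. Continue (17) along a loop which winds once around one root of $Q_k$, and around no other root. This maps nonzero elements of $\mathcal R$ to nonzero elements of $\mathcal R$. It gives $(g_1-e^{2\pi i\beta}g_k)'=O(1/t)$. This is false, since the left side is asymptotic to a nonzero multiple of $t^{2\beta-1}$.

*Step 3: growing dimension.* Here we restrict the relation to a random plane, using the Gaussian rotation familiar from the Maurey–Pisier argument. Let $Z,Z'$ be standard Gaussian vectors, let $\phi$ be a uniform angle, and let $\rho$ have density $e^{-\Phi_{\beta_1}}$, all independent. Put

$$
Z_\phi=Z\cos\phi+Z'\sin\phi,\qquad y=e^{\kappa\rho},\qquad x=\sqrt{py}\,Z_\phi/|Z_\phi|.
$$

Then $x$ has law $P_1$. Let $\chi=1$ for MGGD and $\chi=e^{-\rho}$ for MSTD, so that $1/y=\chi+o_P(1)$. We have $|Z_\phi|^2/p\to1$ and $p\kappa\to\infty$. By (11) and (16), $\ln(h_k/h_1)=\Gamma_k+o_P(1)$, where

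$$
\begin{aligned}
\Gamma_k={}&\tfrac12\ln\det(I+A_k)-\tfrac12Z_\phi^\dagger A_kZ_\phi+\sqrt\chi\,\langle\tilde m_k,Z_\phi\rangle-\tfrac12\chi\langle m_k,\tilde m_k\rangle\\
&-\Phi^\infty_{\beta_k}(\rho-s_k)+\Phi^\infty_{\beta_1}(\rho).
\end{aligned}
$$

The determinant term is bounded, by Step 1 and $\operatorname{tr}A_k=0$.

With $z=x-m_k$, the non-radial part of $\sigma_k$ has the form $-\frac{\omega}{2y_k}(z^\dagger Bz-2\langle e,z\rangle)$. Here $|B|_F$ and $|e|$ are bounded, and $\operatorname{tr}(B(I+A_k)^{-1})=0$. Hence $\operatorname{tr}B$ is bounded as well, and

$$
\sigma_k=R_k(\rho)+T_k(\phi)+\sqrt\chi\,L_k(\phi)+o_P(1).
$$

In this expression $T_k\in\operatorname{span}(1,\cos2\phi,\sin2\phi)$ and $L_k\in\operatorname{span}(\cos\phi,\sin\phi)$. The function $R_k$ lies in $\operatorname{span}(1,\rho,\rho^2)$ for MGGD, and in $\operatorname{span}(1,\ln\chi,\chi)$ for MSTD.

As functions of $(\rho,\phi)$, these approximations involve a fixed number of tight coefficients, which depend only on $(Z,Z')$. Pass to a joint limit in law, and denote the limiting functions by $\Gamma_k^\infty$ and $\sigma_k^\infty$. The limiting pair $(\rho,\phi)$ is independent of the coefficients and has a positive density. Since $W\to0$, Fubini's theorem and continuity give, almost surely,

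$$
\sum_k\sigma_k^\infty e^{\Gamma_k^\infty}=0\qquad\text{for all }(\rho,\phi).\tag{18}
$$

Let $\mathcal I=\{k:|m_k|+|A_k|_F\to0\}$. For $k\notin\mathcal I$, almost surely $\Gamma^\infty_k$ is nonconstant in $\phi$ for every $\rho$. Indeed, if $\lim|m_k|>0$, the coefficient of $\sqrt\chi\cos\phi$ is a nondegenerate Gaussian. If $\lim|A_k|_F>0$, use the coefficient $-\frac12Z^\dagger A_kZ'$ of $\sin2\phi$. Its limit has no atoms, because

$$
\mathbb Ee^{i\tau Z^\dagger A_kZ'}=\det(I+\tau^2A_k^2)^{-1/2}\le(1+\tau^2|A_k|_F^2)^{-1/2}.
$$

Fix $\rho$, merge the terms with $k\in\mathcal I$ in (18) into a first term, and apply elimination to trigonometric polynomials. Along $\phi=i\tau$, as $\tau\to\infty$, the right side of (17) is bounded. The derivative of a nonconstant real trigonometric polynomial is unbounded there. The merged term must therefore vanish:

$$
\sum_{k\in\mathcal I}\sigma_k^\infty\,e^{-\Phi^\infty_{\beta_k}(\rho-s_k)}=0.\tag{19}
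$$

Here $s_k,\beta_k$ denote limits. By hypothesis, $(s_k,\beta_k)\ne(0,\beta_1)$ for $k\in\mathcal I\setminus\{1\}$.

For MGGD, each other exponent in (19) differs from the first by a nonconstant polynomial. Elimination in the ring of polynomials in $\rho$ gives $\sigma_1^\infty=0$.

For MSTD, the $k$-th exponential is proportional to $\chi^{\beta_k/2}\exp(-e^{s_k}\chi/2)$. Merge the terms with $s_k=0$, and apply elimination in the ring generated by $\ln\chi$ and the real powers of $\chi$. There $P'/P=O(1/\chi)$, so

$$
\sum_{k\in\mathcal I,\ s_k=0}c_k\chi^{\beta_k/2}\sigma_k^\infty=0,\qquad c_k>0.
$$

The part which is odd under $\phi\mapsto\phi+\pi$ gives $L_1=0$, since $\beta_k\ne\beta_1$. The even part is a combination of $\chi^{\beta_k/2}$, $\chi^{\beta_k/2}\ln\chi$ and $\chi^{\beta_k/2+1}$. If $\beta_k-\beta_1\notin\{0,\pm2\}$ for $k\neq1$, the three functions with $k=1$ occur for no other $k$. If all $U_k$ vanish, only the functions $\chi^{\beta_k/2}$ occur, and $\beta_k\ne\beta_1$ suffices. In both cases $R_1+T_1=0$.

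Thus $\sigma^\infty_1=0$ almost surely, and $\sigma_1\to0$ in probability. ∎

### C. Proof of Proposition 1

(i) The bounds on $G(0)$ follow from (A1) and Lemma 1(b). With $o_k=w_kh_k/f$, the mixture score is

$$
\ell_U=\partial_U\ln f=\sum_ko_k(\dot w_k/w_k+\sigma_{U_k}).\tag{20}
$$

Jensen's inequality gives $F\preceq G$.

If the lower bound fails, there are members of $\mathcal C$ and unit directions $U$ with $\mathbb E\ell_U^2\to0$. Then $\|\sum_k(\dot w_k+w_k\sigma_{U_k})h_k\|_1\to0$. By (A2), (A3) and the $L^1$ bound in Lemma 1(b), Lemma 2 applies with any component in the first position. It gives $U\to0$, a contradiction.

(ii) Take a sequence with $\|f_{\boldsymbol\theta}-f_{\boldsymbol\theta^*}\|_1\to0$. Along a subsequence, the coordinates of each $\theta_i$ in the chart centered at each $\theta_k^*$ either tend to zero or stay away from zero. Let $I_k$ be the set of indices $i$ of the first kind.

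For $i\in I_k$, replace $h_{\theta_i}$ by $h_{\theta_k^*}$, at an $L^1$ cost of $o(1)$. Lemma 2, with all directions zero, gives $w_k^*-\sum_{i\in I_k}w_i\to0$. The sets $I_k$ are thus nonempty by (A1), and they are disjoint by (A2). Each is therefore a singleton. Lemma 1(a) allows the two centers to be exchanged. ∎

### D. Uniform expansions

**Lemma 3:** Let the center of the chart satisfy (A1) and (A4). There are a constant $r_0>0$ and a bounded nondecreasing function $\Omega$, independent of $p$ and of the center, with $\Omega(\delta)\to0$ as $\delta\to0$, such that the following holds.

Let $\mathbf v^*,\mathbf v,\mathbf v',\mathbf v''$ have norm at most $r_0$, with the last three within distance $\delta$ of $\mathbf v^*$. Write $F_*=F(\mathbf v^*)$ and $G_*=G(\mathbf v^*)$. For unit directions $U,U'$,

$$
\mathbb E_{\mathbf v'}|\ell_{\mathbf v,U}|^q\le C,\tag{21}
$$

$$
\big|\mathbb E_{\mathbf v''}[\ell_{\mathbf v,U}\ell_{\mathbf v',U'}]-U^\dagger F_*U'\big|\le\Omega(\delta),\qquad \|G(\mathbf v)-G_*\|_{op}\le\Omega(\delta).\tag{22}
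$$

Moreover, with $e=\mathbf v-\mathbf v^*$,

$$
\big|\mathbb E_{\mathbf v^*}\nabla\ln f_{\mathbf v}+F_*e\big|\le\Omega(|e|)|e|,\qquad
\big|\mathrm{KL}(f_{\mathbf v^*}\|f_{\mathbf v})-\tfrac12e^\dagger F_*e\big|\le\Omega(|e|)|e|^2.\tag{23}
$$

*Proof.* Choose $r_0$ so that weights stay above $w_0/2$, shapes stay in $J$, and the coordinates in Lemma 1(a) have norm at most $1/2$.

For MGGD, the ratio $\Lambda=f_{\mathbf v'}/f_{\mathbf v}$ need not be square integrable, so we work with its logarithm. Put $E=\{\Lambda>t\}$. Splitting each component according to whether $w_j'h_j'>tw_jh_j/2$ gives

$$
P_{\mathbf v'}(E)\le\sum_jw_j'P_{\theta_j'}\big(w_j'h_j'>tw_jh_j/2\big)+\tfrac t2P_{\mathbf v}(E).
$$

The last term is at most $P_{\mathbf v'}(E)/2$. By Lemma 1(c), $\ln_+\Lambda$ therefore has bounded moments of each order under $P_{\mathbf v'}$.

Let $H$ be the envelope of Lemma 1(b) for component $k$ at $\mathbf v$. The variable $H^{1/3}$ is uniformly sub-exponential under that component. Take a large constant $C_0$, and split according to whether $\Lambda\le\exp(H^{1/3}/C_0)$. With $o_k$ evaluated at $\mathbf v$,

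$$
\mathbb E_{\mathbf v'}[o_kH^j]\le w_k\,\mathbb E_{\theta_k}\big[H^je^{H^{1/3}/C_0}\big]+\mathbb E_{\mathbf v'}\big[(C_0\ln_+\Lambda)^{3j}\big]\le C_j.
$$

If $\gamma>0$, then (A4) and (15) bound $\mathbb E_{\mathbf v'}y_k^{-a}$ for a fixed $a\in(q\gamma,1)$. Hölder's inequality and (20) now give (21).

As $\delta\to0$, Lemma 1 shows that $f_{\mathbf v}-f_{\mathbf v^*}$ and $\partial_Uf_{\mathbf v}-\partial_Uf_{\mathbf v^*}$ tend to zero in $L^1$, uniformly. Hence $\ell_{\mathbf v,U}-\ell_{\mathbf v^*,U}\to0$ in $P_{\mathbf v^*}$-probability. The truncation principle, with exponent $q/2$, proves the first part of (22). The second part follows from Lemma 1(d).

Finally, put $\mathbf v_\tau=\mathbf v^*+\tau e$. For almost every $x$, the density is smooth along this segment. Since $\mathbb E_{\mathbf v}\ell_{\mathbf v,U}=0$,

$$
\mathbb E_{\mathbf v^*}\ell_{\mathbf v,U}=-\int_0^1\mathbb E_{\mathbf v_\tau}[\ell_{\mathbf v,U}\,\ell_{\mathbf v_\tau,e}]\,d\tau,\qquad
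\mathrm{KL}(f_{\mathbf v^*}\|f_{\mathbf v})=-\int_0^1\mathbb E_{\mathbf v^*}\ell_{\mathbf v_\tau,e}\,d\tau.
$$

Fubini's theorem applies by (21). These identities and (22) give (23). ∎

### E. Proof of Proposition 2

For small $\epsilon_0$, Proposition 1(ii) and Lemma 1(b) place $\boldsymbol\theta^{(0)}$ in the class with constants $w_0/2$, $\Delta/2$, $L+1$. Apply Proposition 1(i) and Lemma 3 to this class.

Choose linear coordinates in which $G(0)=I$. By (6), this changes only the constants and the function $\Omega$. Now $\lambda I\preceq F(0)\preceq I$, and $\Pi$ is the Euclidean projection onto $\{|\mathbf v|\le r\}$.

Let $\mathbf v^*$ be the coordinates of $\boldsymbol\theta^*$, and put $\psi(\mathbf v)=G(\mathbf v)^{-1}\mathbb E_{\mathbf v^*}\nabla\ln f_{\mathbf v}$. By Lemma 3, we can fix $r$ so small that the following holds whenever $|\mathbf v|,|\mathbf v^*|\le r$. The spectra of $F(\mathbf v)$ and $G(\mathbf v)$ lie in $[\lambda/2,2]$ and, with $e=\mathbf v-\mathbf v^*$,

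$$
|\psi(\mathbf v)+F(0)e|\le\tfrac\lambda2|e|,\qquad c|e|^2\le\mathcal D(\mathbf v)\le C|e|^2.\tag{24}
$$

Then decrease $\epsilon_0$ so that $|\mathbf v^*|\le r/4$. For $0<\eta\le1$, (24) gives

$$
|e+\eta\psi(\mathbf v)|\le(1-\lambda\eta/2)|e|.\tag{25}
$$

We use the following smoothness inequality (see [16]). For Euclidean random vectors with $\mathbb E[\xi|X]=0$,

$$
\|X+\xi\|_q^2\le\|X\|_q^2+(q-1)\|\xi\|_q^2.\tag{26}
$$

Indeed, $\tau\mapsto\|X+\tau\xi\|_q^2$ has zero derivative at $0$. By Hölder's inequality, its second derivative is at most $2(q-1)\|\xi\|_q^2$.

Put $e_t=\mathbf v^{(t)}-\mathbf v^*$. Before projection, the new error is

$$
\tilde e_{t+1}=e_t+\eta_t\psi(\mathbf v^{(t)})+\eta_t\xi_t,
$$

where $\xi_t$ is conditionally centered. Also $|e_{t+1}|\le|\tilde e_{t+1}|$. By (21) and Minkowski's inequality over an orthonormal basis, a single gradient has squared $L^q$ norm at most $Cd$. Applying (26) within a mini-batch gives $\|\xi_t\|_q^2\le Cd/b$. Applying it again, with (25), gives

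$$
\|e_{t+1}\|_q^2\le(1-\lambda\eta_t/2)\|e_t\|_q^2+C\eta_t^2d/b.\tag{27}
$$

*Part (i).* Iterate (27) and use (24).

*Part (ii).* By (25),

$$
|\tilde e_{t+1}|^2\le|e_0|^2+\sum_{j\le t}2\eta_j\big\langle e_j+\eta_j\psi(\mathbf v^{(j)}),\xi_j\big\rangle+\sum_{j\le t}\eta_j^2|\xi_j|^2.
$$

The projection acts only if $|\tilde e_{t+1}|>3r/4$. In that case one of the two sums exceeds $r^2/4$. The first sum is a martingale. Its variance, and the mean of the second sum, are at most $C(d/b)\sum_j\eta_j^2$. Doob's and Markov's inequalities prove (ii).

*Part (iii).* Take $a_0=\max(2,4/\lambda)$ and put $t_0=a^3d/b$, so that $\eta_t=a/(t+t_0)\le1$. Since $(d/b)\sum_t\eta_t^2\le2/a$, the first assertion follows from (ii).

For $\tau\ge2$, one has $(1-2/\tau)\tau^{-2}\le(\tau+1)^{-2}$ and $\tau^{-1}-\tau^{-2}\le(\tau+1)^{-1}$. Induction in (27) therefore gives

$$
\|e_t\|_q^2\le\frac{r^2t_0^2}{(t+t_0)^2}+\frac{Cad}{b(t+t_0)},
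$$

with $C$ independent of $a$.

Fix $a$, and put $T_1=\lfloor T/a\rfloor$ and $n=T-T_1$. Below, $o(\cdot)$ refers to $N/d\to\infty$, uniformly in $p$, $b$ and the mixtures. Since $b\le d$, also $T\to\infty$. For large $N/d$ we have $t_0\le T$ and

$$
\|e_t\|_q^2\le\frac{Cad}{b(t+t_0)}\le\frac{Ca^2d}{N}\qquad(t\ge T_1).\tag{28}
$$

Let $\mathcal E$ be the event that $\Pi$ acts at an update $t$ with $T_1\le t<T$. Follow the process from time $T_1$, and freeze it at the first unprojected point outside the ball. By (25) and (26), the squared $L^q$ norm of its error grows by at most $C\eta_t^2d/b$ per step. On $\mathcal E$, its final error exceeds $3r/4$. As $q>2$, Markov's inequality gives

$$
P(\mathcal E)\le C\Big(\|e_{T_1}\|_q^2+\frac db\sum_{t\ge T_1}\eta_t^2\Big)^{q/2}=o(d/N).\tag{29}
$$

We now use the averaging decomposition of [17]. Put $M=G_*^{-1}F_*$. By Lemma 3, $\psi(\mathbf v^{(t)})=-Me_t+R_t$, where $|R_t|\le C\Omega(|e_t|)|e_t|$. Let bars denote averages over $T_1\le t<T$. Outside $\mathcal E$,

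$$
M\bar e=\bar\xi+\bar R+\frac1{an}\Big[(T_1+t_0)e_{T_1}+\sum_{t=T_1+1}^{T-1}e_t-(T-1+t_0)e_T\Big].\tag{30}
$$

By (28), the last term has $L^2$ norm at most $C\sqrt{d/(aN)}$.

For any random error $e$ and any $\delta>0$,

$$
\mathbb E[\Omega(|e|)|e|^2]\le\Omega(\delta)\|e\|_q^2+C\delta^{2-q}\|e\|_q^q.\tag{31}
$$

Since $\Omega$ is bounded, (28) and (31) give $\|\bar R\|_2^2=o(d/N)$.

By (22), the conditional covariance of $\xi_t$ is at most

$$
b^{-1}\big(G_*^{-1}F_*G_*^{-1}+C\Omega(|e_t|)I\big).
$$

Also $\mathbb E\Omega(|e_t|)=o(1)$, uniformly for $t\ge T_1$. Since $M^{-1}G_*^{-1}=F_*^{-1}$, orthogonality of martingale differences gives

$$
\mathbb E\big|F_*^{1/2}M^{-1}\bar\xi\big|^2\le(1+o(1))\frac d{bn}.
$$

The error $\bar e$ is bounded, so the event $\mathcal E$ contributes $o(d/N)$ by (29). The triangle inequality in (30) now yields

$$
\mathbb E[\bar e^\dagger F_*\bar e]\le\frac dN\Big((1-1/a)^{-1/2}+Ca^{-1/2}+o(1)\Big)^2.
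$$

Finally, (23), (28) and (31) show that $\mathbb E\mathcal D(\bar{\boldsymbol\theta})=\frac12\mathbb E[\bar e^\dagger F_*\bar e]+o(d/N)$. Taking $C_a$ large proves (10). ∎

### F. Proof of Proposition 3

(i) Fix a small $\varepsilon'>0$. By (6) and Lemma 3, there is $\delta_1>0$ such that, for $|\mathbf v|,|\mathbf v'|\le\delta_1$,

$$
F(\mathbf v)\preceq(1+\varepsilon')F(0),\qquad \mathrm{KL}(f_{\mathbf v}\|f_{\mathbf v'})\ge\tfrac{1-\varepsilon'}2(\mathbf v'-\mathbf v)^\dagger F(0)(\mathbf v'-\mathbf v).
$$

Apply Proposition 1(ii) with the enlarged shape interval. A mixture with no labeling in this ball is at $L^1$ distance at least some $\epsilon>0$ from $f_0$.

Take $\delta\le\delta_1$ small, and let $|\mathbf v|\le\delta$. By Pinsker's inequality and (23), such a mixture incurs a larger loss at $\mathbf v$ than $f_0$ does. Replacing it by $f_0$, we may assume that the estimator $\hat{\mathbf v}$ lies in the ball of radius $\delta_1$.

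Give $\mathbf v$ the product $\cos^2$ prior on the cube of half-side $\delta/\sqrt d$. Its information matrix is $(\pi^2d/\delta^2)I$. The van Trees inequality [18] bounds the Bayes error matrix below by the inverse of the sum of the mean sample information and the prior information. Thus

$$
\mathbb E\big[(\hat{\mathbf v}-\mathbf v)(\hat{\mathbf v}-\mathbf v)^\dagger\big]\succeq\Big((1+\varepsilon')NF(0)+\frac{\pi^2d}{\delta^2}I\Big)^{-1}.
$$

Since $F(0)\succeq cI$, the Bayes risk is at least

$$
\frac{(1-\varepsilon')\,d}{2\big((1+\varepsilon')N+Cd/\delta^2\big)}.
$$

Taking $\varepsilon'$ small and $C_{\varepsilon,\delta}$ large proves (i).

(ii) For MSTD, the Beta law in the proof of Lemma 1 gives

$$
h_{\theta^+}=\frac{p+\beta}{\beta(1+py)}\,h_\theta,\qquad\text{so}\qquad \partial_sh_\theta=\Phi'h_\theta=\frac\beta2\,(h_\theta-h_{\theta^+}).
$$

Suppose that $\theta_j=\theta_k^+$. In the chart centered at $\boldsymbol\theta^*$, let $U$ have $\dot s_k=1$ and $\dot w_j=-\dot w_k=w_k\beta_k/2$, with all other entries zero. Then $\partial_Uf=0$, so the Fisher information is singular.

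Lemma 3 does not use (A3), and (23) gives $\mathcal D(\tau U)=o(\tau^2)$. Geodesic strong convexity would imply quadratic growth away from the minimizer, which is a contradiction. ∎
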